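# Fair Alone, Unfair Together: What Ensembles of Fair Local Models Can Compute

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated learning algorithm LG-FedAvg, each device can train its local model to be independent of a protected attribute, and a new device is served by averaging the logits of all local models. We determine how much fairness survives this averaging. For finitely many groups with atomless input distributions, a bounded score is an average of exactly fair models if and only if its *mean* is the same in every group. Three models always suffice, even though they are deterministic and are not told the attribute. Two do not suffice in general. For binary *decisions*, two fair models can compute every classifier except the Bayes-optimal tests between mixtures of the groups. For two groups, the least *disagreement* among fair models needed to produce a score equals the Zolotarev distance between its group distributions. Finally, the only aggregation rule that always preserves fairness is to consult one local model at random.

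## 1 Introduction

Liang et al. [1] proposed LG-FedAvg, in which each device keeps a private encoder and all devices share a prediction head. They show that adversarial training can make a local representation independent of an attribute such as race or gender. They also need to serve new devices, which have no encoder, and they do so by averaging the logits of all trained local models. The two mechanisms are studied separately. In this paper we ask what happens when both are used: *which predictors are ensembles of perfectly fair local models?*

We study the most favorable case. There is no sampling error, and every local model is exactly fair on the new device's own distribution. The ensemble then has the same mean in every group, by linearity. Independence is a much stronger property than equality of means, so one might expect more to survive, at least when the ensemble is small. Our results are as follows.

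1) *Scores:* Nothing more survives. Every bounded, vector-valued score with equal group means is exactly the average of three fair models. The number three is optimal, and our bound on the size of their logits is optimal up to a constant.

2) *Decisions:* Fairness of the members places almost no restriction on the predicted label. For two Gaussian groups $\mathcal N(\pm \mathbf v,I)$, two fair models can compute every binary classifier other than $\pm\operatorname{sign}\langle \mathbf v,x\rangle$.

3) *Guarantees:* The unfairness of an ensemble is bounded by the disagreement among its members. For two groups this bound is tight for every bounded score. A guarantee of exact fairness requires giving up averaging altogether.

## 2 Related Work

**Fairness of Ensembles.** Grgić-Hlača et al. [3] observed that selecting a classifier at random preserves parity of acceptance rates. Dwork and Ilvento [4] showed that fair classifiers can compose into unfair systems. Empirical studies find that ensembling changes fairness [5, 6], and Schweighofer et al. [6] attribute the effect to differences in predictive diversity between groups. Singer et al. [7] bound the parity gap of a majority vote under conditional independence assumptions. It is therefore known that an ensemble *can* be unfair. To our knowledge, neither the set of achievable ensembles nor the exact relation between unfairness and diversity was known.

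**Sums with Prescribed Marginals** are the closest mathematical precedent. Mao, Wang and Wang [8] characterized sums of three or more uniform variables. Hua, Song and Tudose [9] proved that a random vector dominated in convex order by a standard Gaussian is a sum of three standard Gaussians. Applied within each group, these theorems give three fair members, provided that the members are told the group and share a random seed. A local model has neither resource. It is a single function of the input, and the group distributions may overlap. For two groups, the problem reduces to Kwapień's coboundary theorem [10] and its vector version [11]. That reduction gives two members, and we show that this conclusion is false for three groups.

**Fair Representations and Ancillarity.** The adversarial criterion in [1] comes from Louppe et al. [2]. Equality of group means is the weaker criterion used in linear concept erasure [12]. In statistics, the two properties are called ancillarity and first-order ancillarity [13]. In that language, we prove that every bounded first-order ancillary statistic of a finite atomless family is a sum of three bounded ancillary statistics.

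## 3 Ensembles of Fair Local Models

**Notation:** The input $X$ takes values in a standard Borel space $\mathcal X$, and the protected attribute $P$ takes values in $[K]$. We write $\mu_k$ for the law of $X$ given $P=k$, and $\mu=\frac1K\sum_k\mu_k$. Throughout, each $\mu_k$ is *atomless*, which holds as soon as one feature is continuously distributed. A *score* is a Borel map $f:\mathcal X\to\mathbb R^c$, and $\|f\|=\sup_x\|f(x)\|_\infty$. The Euclidean norm is $|\cdot|$.

### 3.1 Fair Local Models

A score $f$ is **fair** if $f(X)$ has the same law under every $\mu_k$. It has **mean parity** if $\int f\,d\mu_k$ does not depend on $k$.

Device $m$ computes $f_m=g\circ\ell_m$, where $\ell_m$ is its encoder and $g$ is the shared head. If $\ell_m(X)$ is independent of $P$, then $f_m$ is fair. Conversely, any fair scores arise in this way under any surjective linear head: compose each score with a right inverse of $g$ to obtain its encoder. We therefore work directly with scores.

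### 3.2 Inference on a New Device

In the New Test setting of [1], the new device uses

$$F=\frac1M\sum_{m=1}^M f_m .$$

We call $F$ an **ensemble of fair models** if its members $f_m$ are fair and integrable. Every such $F$ has mean parity.

### 3.3 Splitting a Score into Three Shares

Our starting point is a form of additive secret sharing. For $t\in[0,1]$ and $U$ uniform on $[0,1)$,

$$t=\{U+t\}-U+\lfloor U+t\rfloor, \tag{1}$$

where $\{\cdot\}$ is the fractional part. The laws of the first two terms do not depend on $t$. The third term is Bernoulli$(t)$, so its law is *affine* in $t$. If we substitute $t=F(X)$, the law of each term in a group depends only on the mean of $F$ in that group.

Two obstacles remain. For $c>1$, applying (1) to each coordinate gives a joint law that involves products of the coordinates of $t$. We cancel these products with a random mask. Also, a deterministic model has no independent $U$. Standard derandomization preserves finitely many integrals, whereas fairness imposes infinitely many constraints. We therefore build the members one digit at a time, keeping mean parity of the remainder conditional on each member's earlier digits.

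## 4 Theoretical Analysis

We characterize the achievable scores and decisions, and then turn to guarantees. The proofs are in Appendix A.

**Analysis of scores:** Our main result is that mean parity is the only constraint.

**Theorem 1.** *Let $M\ge3$. A bounded score $F:\mathcal X\to\mathbb R^c$ is an ensemble of $M$ fair models if and only if it has mean parity. The members can be chosen so that their average equals $F$ at every input and $\|f_m\|\le200\,c\,\|F\|$.*

The bound does not depend on the number of groups or on their distributions. The proof also covers non-i.i.d. devices. If $F$ has mean parity on each of finitely many devices, the members can be made fair on all of them at once.

**Theorem 2.**

*(a) For $K=3$ and $c=1$, there are group laws and a bounded score with mean parity that is not the average of two fair scores, even unbounded ones.*

*(b) For $K=2$, every bounded score with mean parity is the average of two bounded fair scores.*

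*(c) For every $c\ge2$, there are finitely many group laws and a score $F$ with mean parity and $\|F\|=1$ such that every ensemble of fair models equal to $F$ has a member with $\|f_m\|\ge c$.*

Averaging probabilities instead of logits changes little when there are many devices.

**Corollary 1.** *Let $M>240$. Every score with mean parity and values in $[120/M,\,1-120/M]$ is the average of $M$ fair scores with values in $[0,1]$.*

**Analysis of decisions:** A scalar score $F$ *computes* a classifier $C:\mathcal X\to\{\pm1\}$ if, $\mu$-almost everywhere, $C=1$ exactly when $F>0$. We call $C$ an **optimal adversary** if it is a Bayes test, under equal priors, between two distinct mixtures $\mu',\mu''$ of the group laws. That is, $C$ agrees almost everywhere with the sign of $d(\mu'-\mu'')/d\mu$ wherever this density is nonzero.

**Theorem 3.** *A classifier is computed by an ensemble of fair models if and only if it is not an optimal adversary. In that case two bounded members suffice, for every $K$.*

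For example, suppose that $X$ determines $P$. Then the only excluded classifiers are those that accept all of one group and reject all of another. Two perfectly fair models can jointly accept 99% of one group and 1% of another, with the accepted individuals specified in advance.

**Analysis of disagreement:** Let $K=2$ and $\nu=\mu_1-\mu_2$. We measure the unfairness of a score by the second-order Zolotarev distance between its two group distributions,

$$\zeta(F)=\sup\Big\{\int\psi(F)\,d\nu:\ \nabla\psi\text{ is 1-Lipschitz}\Big\}.$$

It vanishes exactly when $F$ is fair. We measure disagreement at an input by

$$D(x)=\frac1M\sum_m|f_m(x)-F(x)|^2.$$

**Theorem 4.** *For every bounded score $F$ with mean parity,*

$$\zeta(F)=\inf\ \frac12\int D\,d|\nu|,$$

*where the infimum is over all ensembles of bounded fair models, of any size, that equal $F$.*

The proof combines Theorem 1 with a duality theorem of Bołbotowski and Bouchitté [18].

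To interpret the result, suppose that the groups are equally likely. By the ambiguity decomposition [19], $\mathbb E D(X)$ is the amount by which the ensemble's squared error falls below the average squared error of its members. Since $|\nu|/2\le\mu$, *the unfairness of the ensemble is at most the accuracy gained by ensembling*. When $X$ determines $P$, we have $|\nu|/2=\mu$. Then $F$ is produced by fair members whose average squared error exceeds its own by arbitrarily little more than $\zeta(F)$. Thus the members can be accurate as well as fair.

**Corollary 2.** *Let $F$ be a scalar ensemble of bounded fair models whose density is at most $\rho$ in both groups. At every threshold, the two acceptance rates differ by at most $\big(\rho^2\int D\,d\mu\big)^{1/3}$.*

**Analysis of other aggregation rules:** An *aggregation rule* is a Borel map $A$ from $(\mathbb R^c)^M$ to distributions on a finite label set. We call it *safe* if, for all group laws and all bounded fair members, a label drawn from $A(f_1(X),\dots,f_M(X))$ is independent of $P$.

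**Proposition 1.** *A rule is safe if and only if $A(z)=\sum_m w_mA_m(z_m)$ for a fixed probability vector $w$ and maps $A_m$ from $\mathbb R^c$ to label distributions.*

Sufficiency is the observation of [3]. Necessity adapts Fishburn's argument for additive utilities [20]. It excludes majority votes, medians and selection of the most confident member.

## 5 Examples

The members constructed above are measurable functions, and they are designed jointly. We now show that the phenomenon also occurs for 1) small networks and 2) optimal models chosen independently. The proofs are in Appendix B.

### 5.1 Small ReLU Networks

**Data:** Let $\mathcal X=[0,1]^d$, and let $F:\mathcal X\to[0,1]$ have mean parity. Assume that $F$ and the densities of the group laws are $\Lambda$-Lipschitz in the coordinate $x_1$.

**Models:** Let $U(x)$ be the $n$-fold iterate of the tent map $s\mapsto2s_+-4(s-\frac12)_+$, applied to $x_1$, as in [21]. With $h=2^{-n}$, set

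$$S=U+F,\qquad b=\frac{(S-1)_+-(S-1-h)_+}{h},\qquad (f_1,f_2,f_3)=3\,(S-b,\,-U,\,b).$$

With skip connections, each member adds at most $2n+2$ ReLU units to a network for $F$. The construction uses no knowledge of the group laws.

**Proposition 2.** *The average of $f_1,f_2,f_3$ is exactly $F$. The laws of each member in any two groups are within total variation distance $(10\Lambda+2)2^{-n}$.*

### 5.2 Independently Chosen Optimal Models

**Data:** Fix $M\ge2$ and $\delta=(\ln M)/M$. Two groups are equally likely, and $X=(P,U)$ with $U$ independent of $P$ and uniform on the circle $[0,1)$. The label $Y$ is binary. In group 1, $\Pr(Y=1\mid X)=\frac12$. In group 2, this probability is $1$ if $U<\delta$ and $2/(1+e^{1/M})-\frac12$ otherwise.

**Models:** For an arc $I$ of length $\delta$, let the logit $f_I$ equal $\ln3$ on $\{P=1,U\in I\}\cup\{P=2,U<\delta\}$ and $-1/M$ elsewhere. Each device draws its arc independently and uniformly.

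**Proposition 3.** *Every $f_I$ minimizes cross-entropy among integrable fair logits. The ensemble's expected gap in acceptance rates is at least $1-(1+\ln M)/M$.*

With 100 devices, the expected gap exceeds $0.94$. Each model achieves parity by favoring an arbitrary small part of group 1, and the ensemble accepts the union of these parts.

## 6 Conclusion

Averaging three fair local models preserves equality of group means and nothing else. Averaging two already permits almost any decision rule. For two groups, the disagreement among the members gives a tight bound on the unfairness of the score. Exact fairness is guaranteed only by selecting one member at random.

## Broader Impacts

An audit of each local model does not certify their ensemble, and Section 5.1 shows that such an audit is cheap to evade. Audits should examine the aggregated predictor. Our results concern statistical independence and do not address whether it is the right fairness criterion for a given application.

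# Appendix

## A Theoretical Analysis

Let $V$ be the span of the signed measures $\mu_k-\mu_1$. Let $\varphi$ be the vector of densities, with respect to $\mu$, of a basis of $V$. A score $f$ is fair exactly when $\nu(f\in B)=0$ for all $\nu\in V$ and all Borel sets $B$. It has mean parity exactly when $\int f\,d\nu=0$ for all $\nu\in V$.

We use the following known derandomization lemma [14, 15]. We include its proof, which follows [16].

**Lemma 1.** *Let $\mathcal Z$ be countable, let $p_z:\mathcal X\to[0,1]$ be measurable with $\sum_{z\in\mathcal Z}p_z=1$, and let $\Psi\subset L^1(\mu)$ be finite. There is a measurable $\xi:\mathcal X\to\mathcal Z$ with $p_{\xi(x)}(x)>0$ for every $x$ and*

$$\int_{\{\xi=z\}}\psi\,d\mu=\int p_z\psi\,d\mu\qquad(z\in\mathcal Z,\ \psi\in\Psi).$$

*Proof.* Add the constant $1$ to $\Psi$. Consider the families $(q_z)$ in $L^\infty(\mu)$ that satisfy $0\le q_z\le\mathbf 1\{p_z>0\}$, $\sum_zq_z\le1$, and $\int q_z\psi\,d\mu=\int p_z\psi\,d\mu$ for all $z,\psi$. They form a nonempty convex set, compact in the product of the weak-* topologies. Taking $\psi=1$ shows that $\sum_zq_z=1$ almost everywhere.

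Take an extreme point. If it is not $\{0,1\}$-valued, there are $z\ne z'$, $\varepsilon>0$ and a set $E$ of positive measure on which $q_z,q_{z'}\ge\varepsilon$. Since $\mu$ is atomless, $L^\infty(E)$ is infinite-dimensional. It therefore contains a nonzero $w$ with $|w|\le\varepsilon$ that is orthogonal to $\Psi$. The two perturbations $(q_z\pm w,\,q_{z'}\mp w)$ contradict extremality.

The extreme point thus defines $\xi$ almost everywhere. On the remaining null set, take the first $z$ with $p_z(x)>0$. ∎

### A.1 Proof of Theorem 1

We first construct the mask.

**Lemma 2.** *There are random vectors $W_1,W_2,W_3\in\mathbb Z^c$ with $W_1+W_2+W_3=\mathbf 1$ and $\|W_i\|_\infty\le5c$ such that*

$$\mathbb E\prod_{r\in S}W_{i,r}=0\qquad\text{for all } i \text{ and all } S\subseteq[c]\text{ with }|S|\ge2 .$$

*Proof.* Put $B=2c$. For $\epsilon,\epsilon'\in\{\pm1\}^c$ and $u\in[0,1]$, define

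$$\pi_u(\epsilon)=\prod_{r=1}^c\Big(1-\frac{u\epsilon_r}B\Big),\qquad G(\epsilon)=\int_0^1\pi_u(\epsilon)\,du-\pi_1(\epsilon),\qquad H(\epsilon')=\frac1B\sum_{r=1}^c\epsilon'_r .$$

Since $\frac12\le\pi_u\le e^{1/2}$, we have $|G|\le2$. Also $|H|\le\frac12$, and both functions have mean zero under the uniform law. Hence $1-G(\epsilon)H(\epsilon')$ is a probability density with respect to the uniform law on pairs, and both of its marginals are uniform. Draw $(\epsilon,\epsilon')$ from it and set

$$W_1=-B\epsilon,\qquad W_2=-B\epsilon',\qquad W_3=\mathbf 1+B\epsilon+B\epsilon' .$$

The moment condition is immediate for $W_1$ and $W_2$.

For $W_3$, let $s=|S|\ge2$, let $\Pi=\prod_{r\in S}W_{3,r}$, and write $\mathbb E_0$ for expectation under the uniform law on pairs. Then $\mathbb E_0\Pi=1$. The expectation $\mathbb E_0[\Pi\,\pi_u\,\epsilon'_r/B]$ factors over coordinates. It is zero if $r\notin S$. If $r\in S$, coordinate $r$ contributes $1$, each other coordinate of $S$ contributes $1-u$, and each coordinate outside $S$ contributes $1$. Thus

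$$\mathbb E_0[\Pi\,\pi_uH]=s(1-u)^{s-1}.$$

This function of $u$ has integral $1$ and vanishes at $u=1$. So $\mathbb E_0[\Pi GH]=1$, and $\mathbb E\Pi=1-1=0$. ∎

Next we prove an integer, vector-valued version of (1).

**Lemma 3.** *For each $j\in\{-4,\dots,4\}^c$ there are random $A_1,A_2,A_3\in\mathbb Z^c$ with sum $j$ and $\|A_i\|_\infty\le60c$ such that*

$$\Pr(A_i=z)=\alpha_{i,z}+\langle\beta_{i,z},j\rangle,$$

*where the coefficients do not depend on $j$.*

*Proof.* Put $N=20c$ and draw $W$ from Lemma 2. Independently draw $Z_{i,r}$ uniformly from $\{0,\dots,2N-1\}$, for $i\in[3]$ and $r\in[c]$. Since $|W_{i,r}j_r|\le N$, division with remainder gives

$$Z_{i,r}+W_{i,r}j_r+N=2Nb_{i,r}+Z'_{i,r},\qquad b_{i,r}\in\{0,1\},\quad 0\le Z'_{i,r}<2N .$$

With indices modulo 3, set

$$A_i=N(2b_i-\mathbf 1)+Z'_{i+1}-Z_{i+2}.$$

Then $\|A_i\|_\infty\le3N$, and the $r$-th coordinate of $\sum_iA_i$ is $\sum_iW_{i,r}j_r=j_r$.

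Given $W$, the vectors $b_i$, $Z'_{i+1}$ and $Z_{i+2}$ are independent, and the last two are uniform. It therefore suffices to show that the law of $b_i$ is affine in $j$. For $\sigma\in\{\pm1\}^c$,

$$\Pr(2b_i-\mathbf 1=\sigma)=2^{-c}\,\mathbb E\prod_{r=1}^c\Big(1+\frac{\sigma_rW_{i,r}j_r}N\Big).$$

By Lemma 2, every term of degree at least two in $j$ vanishes. ∎

To handle real inputs, we round them in a way whose error variance does not depend on the input. This is triangular dithering [17].

**Lemma 4.** *For $t\in[-3,3]^c$ there is a law $p(t)$, measurable in $t$, of a triple $(A_1,A_2,A_3)$ of integer vectors with $\|A_i\|_\infty\le60c$ and the following properties. The remainder $t'=2(t-A_1-A_2-A_3)$ lies in $[-3,3]^c$, and*

$$\Pr(A_i=z)=\alpha_{i,z}+\langle\beta_{i,z},t\rangle,\qquad \mathbb E\big[t'\,\mathbf 1\{A_i=z\}\big]=-\tfrac12\beta_{i,z}. \tag{2}$$

*Proof.* Write $t_r=n_r+s_r$, where $n_r$ is a nearest integer. Independently for each $r$, let $J_r=n_r\pm1$ with probabilities $\frac12(\frac12\pm s_r)^2$, and let $J_r=n_r$ with probability $\frac34-s_r^2$. Then

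$$\|J\|_\infty\le4,\qquad \|J-t\|_\infty\le\tfrac32,\qquad \mathbb EJ=t,\qquad \operatorname{Cov}(J)=\tfrac14I .$$

Given $J$, split it using Lemma 3, so that $t'=2(t-J)$. The first identity in (2) follows from $\mathbb EJ=t$. For the second,

$$\mathbb E\big[t'\,\mathbf 1\{A_i=z\}\big]=2\,\mathbb E\big[(t-J)(\alpha_{i,z}+\langle\beta_{i,z},J\rangle)\big]=-2\operatorname{Cov}(J)\,\beta_{i,z}.\qquad∎$$

*Proof of Theorem 1.* Necessity is linearity of the integral. For sufficiency, rescale so that $\|F\|\le1$ and put $R_0=3F$. We construct finite-valued digits $a_{i,n}:\mathcal X\to\mathbb Z^c$ and remainders

$$R_{n+1}=2(R_n-a_{1,n}-a_{2,n}-a_{3,n})\in[-3,3]^c .$$

Let $\mathcal P_{i,n}$ be the finite partition generated by $a_{i,0},\dots,a_{i,n-1}$. We maintain the invariant

$$\nu(E)=0\quad\text{and}\quad\int_ER_n\,d\nu=0\qquad(i\in[3],\ E\in\mathcal P_{i,n},\ \nu\in V). \tag{3}$$

For $n=0$ the partitions are trivial, and (3) is mean parity.

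Assume (3) at step $n$. Apply Lemma 1 to the laws $p(R_n(x))$ from Lemma 4. As test functions, use the coordinates of $\mathbf 1_E\varphi$ and $\mathbf 1_ER_n\varphi^{\top}$, for all cells $E$ of the three partitions. Call the resulting map $(a_{1,n},a_{2,n},a_{3,n})$. The support condition in Lemma 1 gives $R_{n+1}\in[-3,3]^c$ everywhere.

A cell of $\mathcal P_{i,n+1}$ has the form $E'=E\cap\{a_{i,n}=z\}$ with $E\in\mathcal P_{i,n}$. On the set where the triple of digits takes a given value, $R_{n+1}$ is an affine function of $R_n$. We may therefore sum the identities of Lemma 1 over all triples whose $i$-th entry is $z$. By (2) and (3), this gives

$$\nu(E')=\int_E\big(\alpha_{i,z}+\langle\beta_{i,z},R_n\rangle\big)\,d\nu=0,\qquad \int_{E'}R_{n+1}\,d\nu=-\tfrac12\beta_{i,z}\,\nu(E)=0 .$$

So (3) holds at step $n+1$.

Define $f_i=\sum_{n\ge0}2^{-n}a_{i,n}$, so that $\|f_i\|\le120c$. For every $L$,

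$$R_0=\sum_{n<L}2^{-n}(a_{1,n}+a_{2,n}+a_{3,n})+2^{-L}R_L .$$

Letting $L\to\infty$ gives $f_1+f_2+f_3=3F$ everywhere.

Fix $i$. By (3), each $\nu\in V$ vanishes on the algebra $\bigcup_n\sigma(\mathcal P_{i,n})$. By the monotone class theorem, it vanishes on the $\sigma$-algebra that this algebra generates. Since $f_i$ is measurable with respect to that $\sigma$-algebra, $f_i$ is fair.

For general $M$, write $M=M_1+M_2+M_3$ with each $M_i\ge\lfloor M/3\rfloor\ge M/5$. Use $M_i$ copies of $\frac{M}{3M_i}f_i$. Each has norm at most $200c$. ∎

The proof uses only that $V$ is a finite-dimensional space of signed measures of total mass zero, dominated by an atomless probability measure. For non-i.i.d. devices, take $V$ to be spanned by the differences between group laws on each device. Conditioning on a finite label in the same way gives the analogous theorem for equalized odds.

### A.2 Proof of Theorem 2

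**(a)** Let $X=(T,U)$, with $T\in\{-3,-1,1,3\}$ and $U$ independent and uniform on $[0,1]$. In the three groups, let $T$ have the laws

$$\tfrac12(\delta_{-1}+\delta_1),\qquad\tfrac12(\delta_{-3}+\delta_3),\qquad\tfrac34\delta_{-1}+\tfrac14\delta_3 .$$

The score $F=T$ has mean zero in each group.

Any function of $T$ with mean parity is affine. Indeed, subtract the affine function that agrees with it at $\pm1$. The remainder has mean zero in the first group, hence in all three. So it vanishes at $3$, and then at $-3$.

Suppose that $F=(f_1+f_2)/2$ with fair members. Then $v=-f_2/2$ and $v+T=f_1/2$ are both fair. Let $\chi_t(s)=\int_0^1e^{\mathrm i s v(t,u)}du$. By the previous paragraph, both $\chi_t(s)$ and $e^{\mathrm ist}\chi_t(s)$ are affine in $t$.

Fix $s\in(0,\pi)$ and put $\omega=e^{2\mathrm is}\ne1$. Write $\chi_{-3+2j}(s)=a+jb$ for $j=0,1,2,3$. The second differences of $\omega^j(a+jb)$ vanish, so

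$$(a+jb)(\omega-1)^2+2b\,\omega(\omega-1)=0\qquad(j=0,1).$$

Subtracting the two equations gives $b=0$, and then $a=0$. Thus the characteristic function $\chi_{-3}$ vanishes on $(0,\pi)$. This is impossible, since it is continuous and equals $1$ at zero.

**(b)** We use the following theorem [11], whose scalar case is due to Kwapień [10]: *every bounded measurable $G:[0,1]\to\mathbb R^c$ with mean zero equals $u\circ\theta-u$ almost everywhere, for a bounded $u$ and a measure-preserving transformation $\theta$.*

Let $\nu=\mu_1-\mu_2=\nu_+-\nu_-$, where $\nu_\pm$ are carried by disjoint sets $\mathcal X_\pm$. We may assume that $\nu\neq0$. The two parts are atomless and have equal mass. So there is an isomorphism $\sigma:(\mathcal X_+,\nu_+)\to(\mathcal X_-,\nu_-)$ modulo null sets, and after normalization both spaces are isomorphic to $[0,1]$.

By mean parity, the theorem gives $F-F\circ\sigma=u\circ\theta-u$ on $\mathcal X_+$. Let $f=u\circ\theta$ on $\mathcal X_+$, $f=u\circ\sigma^{-1}$ on $\mathcal X_-$, and $f=0$ elsewhere. Then $f$ has the same distribution under $\nu_+$ and $\nu_-$. So does $F-f$, because $F-f=(F-f)\circ\sigma$ holds $\nu_+$-almost everywhere. Hence $2f$ and $2(F-f)$ are fair, and their average is $F$.

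**(c)** Let $X=(T,U)$, with $T\in\{\pm1\}^c$ and $U$ independent and uniform. In group 1, let $T$ be uniform. For each $S\subseteq[c]$ with $|S|\ge2$, add a group with density $1+\prod_{r\in S}T_r$ relative to group 1. The score $F=T$ has mean zero in every group.

Take expectations in group 1. If $f$ is fair, then $\mathbb E[\prod_{r\in S}T_r\mid f]=0$ whenever $|S|\ge2$. By Fourier expansion, the conditional law of $T$ given $f$ has density $1+\langle\mathbb E[T\mid f],t\rangle$ relative to the uniform law. Nonnegativity forces $\|\mathbb E[T\mid f]\|_1\le1$, so $\mathbb E\langle f,T\rangle\le\|f\|$. Averaging over the members gives

$$c=\mathbb E\langle F,T\rangle\le\max_m\|f_m\|.\qquad∎$$

### A.3 Proof of Theorem 3

The nonzero elements of $V$ are exactly the positive multiples of differences of distinct mixtures. So $C$ is an optimal adversary if and only if $C\nu$ is a nonnegative measure for some nonzero $\nu\in V$.

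Suppose that this holds and that an integrable $F$ computes $C$. Then $F>0$ holds $\nu_+$-almost everywhere, and $F\le0$ holds $\nu_-$-almost everywhere. Hence $\int F\,d\nu>0$, and $F$ is not an ensemble of fair models.

Now suppose that $C$ is not an optimal adversary. The vectors $\int wC\varphi\,d\mu$, over simple functions $w\ge0$, form a convex cone in $\mathbb R^{\dim V}$. If this cone were not the whole space, it would lie in a closed half-space. We would then have $C\langle a,\varphi\rangle\ge0$ almost everywhere for some $a\ne0$, contrary to assumption. So we can choose $w$ with

$$\int wC\varphi\,d\mu=-\int C\varphi\,d\mu.$$

A positive multiple $F$ of $(1+w)C$ then has mean parity and sign $C$, and satisfies $\delta\le|F|\le1$ for some $\delta>0$.

For $|t|\le1$, the function $G_t(s)=s-ts(1-s)$ is a strictly increasing distribution function on $[0,1]$. Let $U$ be uniform and $U_t=G_t^{-1}(U)$. The law of $U_t$ is affine in $t$. Moreover,

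$$\operatorname{logit}s-\operatorname{logit}G_t(s)=\ln\frac{1+ts}{1+ts-t}.$$

The numerator and denominator differ by $t$, and the smaller of them lies in $(0,1]$. So this expression has the sign of $t$ and magnitude at least $\ln(1+|t|)$. Put $q(s)=\lfloor\operatorname{logit}(s)/\ln(1+\delta)\rfloor$. For $|t|\ge\delta$, the integer $q(U_t)-q(U)$ is nonzero and has the sign of $t$.

Apply Lemma 1 to the law of $(q(U_t),q(U))$ at $t=F(x)$, with the coordinates of $\varphi$ as test functions. We obtain integer-valued maps $n_1,n_2$ such that $n_1-n_2$ has sign $C$. Both maps are fair, because the two marginal laws are affine in $t$ and $F$ has mean parity. Take $f_1=\arctan n_1$ and $f_2=-\arctan n_2$. ∎

### A.4 Proofs of Theorem 4 and the Corollaries

**Lemma 5.** *In Lemma 1, suppose that $\mathcal Z\subset\mathbb R^c$ is finite and that each $p_z$ has mean parity. For every $n$ there are fair $\mathcal Z$-valued scores $f_1,\dots,f_n$ such that each satisfies the integral identities of Lemma 1, and*

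$$\big|\#\{m:f_m(x)=z\}-np_z(x)\big|\le1\qquad\text{for all }x,z .$$

*Proof.* Divide $[0,1)$ into consecutive half-open intervals of lengths $p_z(x)$. Draw a uniform $U$, and form the tuple whose $m$-th entry labels the interval containing $\{U+m/n\}$. Each entry has law $p(x)$, and the tuple satisfies the counting bound. Apply Lemma 1 to the law of the tuple, adding the coordinates of $\varphi$ to $\Psi$. ∎

*Proof of Theorem 4.* If $\nabla\psi$ is 1-Lipschitz, a Taylor expansion at $F(x)$ gives

$$\Big|\frac1M\sum_m\psi(f_m(x))-\psi(F(x))\Big|\le\frac12D(x).$$

Fairness gives $\int\psi(f_m)\,d\nu=0$. Hence $\zeta(F)\le\frac12\int D\,d|\nu|$.

For the converse we use [18, Theorem 1.1 and Corollary 1.2]: *if $\lambda_\pm$ are compactly supported laws on $\mathbb R^c$ with equal means, there are bounded random vectors $S_+\sim\lambda_+$, $S_-\sim\lambda_-$ and $Z$ with $\mathbb E[Z\mid S_\pm]=S_\pm$ and*

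$$\tfrac12\mathbb E\big(|Z-S_+|^2+|Z-S_-|^2\big)=\sup_{\operatorname{Lip}(\nabla\psi)\le1}\int\psi\,d(\lambda_+-\lambda_-).$$

If $\nu=0$, then $F$ is itself fair. Otherwise let $\tau=\nu_+(\mathcal X)\le1$, and let $\lambda_\pm$ be the law of $F$ under $\nu_\pm/\tau$. The supremum above is then $\zeta(F)/\tau$.

Round each coordinate of $Z$ to a neighboring point of $\varepsilon\mathbb Z$, randomly and without bias, and call the result $Z'$. On $\mathcal X_\pm$, set

$$p_z(x)=\Pr\big(Z'=z\mid S_\pm=F(x)\big).$$

Then $\sum_zzp_z(x)=F(x)$ outside a $|\nu|$-null set. On that null set, let $p(x)$ be the law of the unbiased rounding of $F(x)$. We obtain laws on one finite set $\mathcal Z$ such that

$$\sum_zzp_z=F,\qquad\int p_z\,d\nu=0,\qquad\frac12\int\sum_zp_z|z-F|^2\,d|\nu|\le\zeta(F)+\frac{c\varepsilon^2}4 .$$

Apply Lemma 5 with $n=M-3$ and test functions $|z-F|^2\,d|\nu|/d\mu$. Each resulting member satisfies

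$$\frac12\int|f_m-F|^2\,d|\nu|\le\zeta(F)+\frac{c\varepsilon^2}4.$$

The score $\frac13\big(MF-\sum_{m\le n}f_m\big)$ has mean parity. By the counting bound, its norm is at most $\|F\|+\sum_{z\in\mathcal Z}|z|$. Theorem 1 writes it as the average of three fair scores whose norms are bounded independently of $M$. Adding these three members gives an ensemble equal to $F$, with

$$\frac12\int D\,d|\nu|\le\zeta(F)+\frac{c\varepsilon^2}4+O(1/M).$$

Let $M\to\infty$ and then $\varepsilon\to0$. ∎

*Proof of Corollary 1.* Let $n=M-240$ and $F'=(MF-120)/n\in[0,1]$. Lemma 5 gives fair $\{0,1\}$-valued scores $f_1,\dots,f_n$ such that $R=nF'-\sum_mf_m$ has $\|R\|\le1$. The score $R$ has mean parity. By the proof of Theorem 1, $R=(r_1+r_2+r_3)/3$ with $r_i$ fair and $\|r_i\|\le120$. Add 80 copies of each score $\frac12+r_i/240$. All $M$ members take values in $[0,1]$, and their sum is $nF'+120=MF$. ∎

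*Proof of Corollary 2.* The difference $G$ of the two distribution functions of $F$ is $\rho$-Lipschitz. Suppose that $|G(s_0)|=\gamma$. Take $\psi'(s)=(a-|s-s_0|)_+$ with $a=2\gamma/\rho$. Integration by parts gives

$$\zeta(F)\ge\Big|\int\psi'G\Big|\ge\gamma a^2-\frac{\rho a^3}3=\frac{4\gamma^3}{3\rho^2}.$$

Theorem 4 gives $\zeta(F)\le\int D\,d\mu$, and the claim follows. ∎

### A.5 Proof of Proposition 1

Under a rule of the stated form, the law of the label depends only on the marginal laws of the members. Such a rule is therefore safe.

Conversely, let $A$ be safe. Given $z,z'\in(\mathbb R^c)^M$, form $\tilde z,\tilde z'$ by exchanging their $m$-th entries. Take four disjoint unit intervals, on which the tuple of members equals $z,z',\tilde z,\tilde z'$ respectively. Let one group be uniform on the first two intervals and the other uniform on the last two. Every member is fair, so

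$$A(z)+A(z')=A(\tilde z)+A(\tilde z').$$

Thus the effect of changing one entry does not depend on the other entries. It follows that $A(z)=A(0)+\sum_md_m(z_m)$, where $d_m(u)$ is the change in $A$ when the $m$-th entry of $0$ is replaced by $u$. Each $d_m$ is bounded, and its coordinates sum to zero.

Put $e_m=d_m-\inf d_m\ge0$, with the infimum taken coordinatewise. The entries $z_m$ vary independently, so $A(z)=\inf A+\sum_me_m(z_m)$. Absorb the nonnegative vector $\inf A$ into $e_1$. The coordinates of each $e_m$ now sum to a constant $w_m$, and $\sum_mw_m=1$. Set $A_m=e_m/w_m$ whenever $w_m>0$. ∎

## B Details of the Examples

*Proof of Proposition 2.* The members sum to $3(S-U)=3F$. Put $\varepsilon=\Lambda h$. We may assume that $\varepsilon<\frac12$, since otherwise the bound is trivial.

Cut the cube into dyadic segments of length $h$ parallel to the first axis. Let $\bar\mu_k$ be obtained by averaging the density of $\mu_k$ over each segment. The total variation distance between $\mu_k$ and $\bar\mu_k$ is at most $\varepsilon$.

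Condition on a segment under $\bar\mu_k$. Then $U$ is uniform on $[0,1]$, and $F=t+e(U)$, where $t$ is the average of $F$ on the segment. Here $|e|\le\varepsilon$ and $e$ is $\varepsilon$-Lipschitz. So $U+e(U)$ has density at least $1/(1+\varepsilon)$ on $[\varepsilon,1-\varepsilon]$, and the law of $S$ is within $3\varepsilon$ of the law of $t+U$.

If $S$ were exactly $t+U$, then $b=\lfloor S\rfloor$ would hold except with probability at most $h$. By the discussion of (1), the law of $S-b$ is therefore within $3\varepsilon+h$ of uniform, and the law of $b$ is within $3\varepsilon+h$ of Bernoulli$(t)$.

Averaging over segments replaces $t$ by $\int F\,d\bar\mu_k$, which is within $\varepsilon$ of the common mean of $F$. Returning to $\mu_k$ costs another $\varepsilon$. Each member's law is thus within $5\varepsilon+h$ of a law that does not depend on $k$. ∎

*Proof of Proposition 3.* We use the quantile argument familiar from fair regression [22]. A fair logit $f$ has the same quantile function $Q$ in both groups. By the rearrangement inequality,

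$$\mathbb E\big[\ln(1+e^{f})-Yf\big]\ge\int_0^1\big[\ln(1+e^{Q(u)})-\bar\eta(u)Q(u)\big]\,du,$$

where $\bar\eta$ is the average of the two group quantile functions of $\Pr(Y=1\mid X)$. Here $\bar\eta(u)=\frac34$ for $u>1-\delta$, and $\bar\eta(u)=1/(1+e^{1/M})$ otherwise. The integrand is minimized at $Q=\ln3$ and $Q=-1/M$ respectively. Every $f_I$ is fair and attains this lower bound.

Since $\ln3>1$, the ensemble is positive exactly where some member equals $\ln3$. It accepts a fraction $\delta$ of group 2. In expectation, it accepts a fraction $1-(1-\delta)^M\ge1-1/M$ of group 1. ∎

## C Discussion and Future Work

Our characterizations concern population distributions and measurable models. Proposition 2 gives small networks for scalar scores, but only with approximate fairness. We do not know whether three *smooth*, exactly fair members suffice when the score and the densities are smooth. Our treatment of scores is also restricted to the bounded case.

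Proposition 3 shows that optimal local training does not prevent an unfair ensemble. It does not say how often gradient training produces one. Theorem 4 suggests studying that question by measuring the disagreement among the local models on the inputs where the group densities differ.
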